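# Performance Guarantees for ReProCS – A Short Proof for the Correlated Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive projected compressed sensing (ReProCS) splits a data stream $M_t=S_t+L_t$ into a sparse part and a part that lies in a slowly growing subspace. Zhan, Vaswani and Qiu analyzed it for autoregressive $L_t$. They showed that, with high probability, it finds every support exactly and its errors decay geometrically after each subspace change. We give a short proof of their theorem with the same parameters and sample size. Apart from textbook linear algebra, the only result we quote is McDiarmid's scalar inequality, which is used once per subspace update. The proof allows every autoregressive parameter $0\le b<1$, in place of $b\le0.4$, and removes one of the two assumptions on the algorithm's estimates. We also correct one rounded constant in the original statement, which fails in a boundary case.

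## I. Introduction

Robust principal components analysis (PCA) seeks a low-dimensional subspace that explains data corrupted by sparse outliers [3]. In video, for example, the subspace describes the background and the outliers are moving objects. In the online version, each frame must be separated on arrival, and the subspace may change. The ReProCS algorithm, analyzed by Qiu, Vaswani, Lois and Hogben [2], alternates a sparse recovery step with a PCA step.

Zhan, Vaswani and Qiu [1] extended the guarantee of [2] from independent to autoregressive (AR) coefficients. Their proof applies the $\sin\theta$ theorem [11] and divides the resulting blocks into old, new and mixed terms. It then expands each term into martingale sums, and needs more than forty matrix Azuma bounds in all.

*Contribution:* We replace that analysis with two observations.

1. The matrix that the algorithm diagonalizes has bounded differences as a function of the innovations, uniformly in $b$. We can therefore compare the whole matrix with its conditional mean in one step, and no mixed term needs its own estimate.
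2. Its leading eigenvectors satisfy $U=\hat\Sigma U\hat\Lambda^{-1}$. This identity shows directly that each update halves the error bound, up to a small additive term.

Sparse recovery also has a short direct proof here, because the measurement matrix is a projector.

Later work removed the assumptions on the estimates by requiring the outlier support to change over time [4], [5]. The closest such result, [5], allows an AR model with $b\le0.1$ and again uses the $\sin\theta$ theorem and matrix Azuma. The shortest analyses we know of are [7]–[9], which build on PCA in data-dependent noise [6]. They combine a restricted isometry theorem, the $\sin\theta$ theorem and term-by-term matrix concentration. They need far fewer samples than [1] or this paper. However, they treat modified algorithms, independent coefficients and a bounded fraction of outliers per row, so they do not contain the theorem of [1].

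We keep the induction over updates and the least squares error formula of [2]. The sorting argument in Lemma 2.1 is from [10]. The eigenvector identity is an elementary case of the residual argument behind [11]. Applying McDiarmid's inequality to the Frobenius error of a sample covariance is familiar from kernel PCA with independent samples [13]. Concentration for contracting recursions is also well known; see, e.g., [14].

## II. Notation and Background

### A. Notation

We write $B'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $I_T$ consists of the columns of the identity indexed by $T$. A *basis matrix* has orthonormal columns, and $\mathrm{basis}(B)$ is a basis matrix with the same span as $B$. For basis matrices $U,V$ and any matrix $B$, let

$$d(U,V):=\|(I-UU')V\|,\qquad \kappa_s(B):=\max_{|T|\le s}\|I_T'\,\mathrm{basis}(B)\|,$$

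with $\kappa_s(0)=0$. Thus $\|I_T'B\|\le\kappa_s(B)\|B\|$ when $|T|\le s$. If $[U\ V]$ is a basis matrix, then $\kappa_s^2([U\ V])\le\kappa_s^2(U)+\kappa_s^2(V)$.

### B. Compressive sensing result

**Lemma 2.1.** Let $\Phi=I-VV'$, where $V$ is a basis matrix with $\kappa_s(V)\le0.4$. Let $x$ be $s$-sparse with $\|y-\Phi x\|\le\xi$. If $\hat x$ minimizes $\|\hat x\|_1$ subject to $\|y-\Phi\hat x\|\le\xi$, then $\|\hat x-x\|\le\sqrt{20}\,\xi$.

### C. Results from linear algebra

**Lemma 2.2.** Let $U,V$ be basis matrices of equal size, and let $\theta=d(U,V)$.

1. $\sigma_{\min}^2(U'V)=1-\theta^2$ and $d(V,U)=\theta$.
2. $\kappa_s(U)\le\kappa_s(V)+\theta$. Also, $\|Q'U\|\le\theta$ for every basis matrix $Q$ with $Q'V=0$.
3. If $\theta<1$, $\kappa_s(V)\le\kappa$ and $\kappa_s((I-UU')V)\le\kappa$, then $\kappa_s^2(U)\le\kappa^2\frac{1+\theta}{1-\theta}$.

### D. A high probability tail bound

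**Theorem 2.3** (McDiarmid [12]). Let $h$ be a real function of $\alpha$ independent random variables. Suppose that changing any one variable changes $h$ by at most $\delta$. Then $\mathbb P(h>\mathbb Eh+u)\le\exp(-2u^2/(\alpha\delta^2))$ for $u>0$.

**Corollary 2.4.** Let $F$ be a matrix-valued function of $\alpha$ independent random variables. Suppose that changing any one variable changes $F$ by at most $\delta$ in Frobenius norm. Then, for $\ell\ge2$,

$$\mathbb P\big(\|F-\mathbb EF\|_F>\delta\sqrt{2\alpha\ell}\big)\le e^{-\ell}.$$

The Appendix proves the two lemmas and the corollary.

## III. Problem Definition

For $t>t_{\rm train}$ we observe $M_t=L_t+S_t\in\mathbb R^n$. The vector $S_t$ has support $T_t$ with $|T_t|\le s$, and its nonzero entries have magnitude at least $S_{\min}$. The sequence $(S_t)$ is deterministic. A random sequence independent of $(L_t)$ is covered by conditioning on it.

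We are given an $n\times r_0$ basis matrix $\hat P_0$, with $r_0\ge1$, which may depend on the training data. The task is to estimate $S_t$, $L_t$ and the current subspace.

**Signal Model 3.1.** Let $t_0=0$ and $t_{\rm train}<t_1<\dots<t_J<t_{J+1}\le\infty$.

1. For $t_j\le t<t_{j+1}$, we have $L_t=P_{(t)}a_t$ with $P_{(t)}=P_j$. Here $P_0$ is an $n\times r_0$ basis matrix, and $P_j=[P_{j-1}\ P_{j,\rm new}]$ is a basis matrix with $c_j\le c$ new columns.
2. For some $0\le b<1$, we have $a_t=ba_{t-1}+\nu_t$. At a change time, $a_{t-1}$ is padded with zeros.
3. The vectors $a_0,\nu_1,\nu_2,\dots$ are independent. Each $\nu_t$ has mean zero and diagonal covariance $\Lambda_t$.

The subscripts $*$ and "new" denote the coordinates along $P_{j-1}$ and $P_{j,\rm new}$. Given integers $\alpha$ and $K$, define the integer intervals

$$\mathcal I_{j,k}=[t_j+(k-1)\alpha,\ t_j+k\alpha-1]\quad(1\le k\le K),\qquad \mathcal I_{j,K+1}=[t_j+K\alpha,\ t_{j+1}-1]$$

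for $j\ge1$. Also let $\mathcal I_{0,K+1}=[t_{\rm train}+1,t_1-1]$.

**Assumption 3.2.** Let $\gamma_{{\rm new},k}=\min(1.2^{k-1}\gamma_{\rm new},\gamma_*)$ and $\lambda^->0$.

1. $\|a_0\|_\infty\le\gamma_*$. For all $t\ge 1$,
$$\|\nu_t\|_\infty\le(1-b)\gamma_*,\qquad (1-b^2)\lambda^-I\preceq\Lambda_t\preceq(1-b^2)\lambda^+I.$$
2. For $t\in\mathcal I_{j,k}$ with $k\le K$,
$$\|\nu_{t,\rm new}\|_\infty\le(1-b)\gamma_{{\rm new},k},\qquad (1-b^2)\lambda_{\rm new}^-I\preceq\Lambda_{t,\rm new}\preceq(1-b^2)\lambda_{\rm new}^+I.$$

Put $f=\lambda^+/\lambda^-$ and $g=\lambda_{\rm new}^+/\lambda_{\rm new}^-$. Since $a_t$ is a convex combination of $a_{t-1}$ and $\nu_t/(1-b)$, induction gives

$$\|a_t\|_\infty\le\gamma_*\ \text{ for all }t,\qquad \|a_{t,\rm new}\|_\infty\le\gamma_{{\rm new},k}\ \text{ for }t\in\mathcal I_{j,k},\ k\le K.\tag{1}$$

## IV. The ReProCS Algorithm and Its Performance Guarantee

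### A. Recursive Projected CS

**Algorithm 1** ([1], [2]). Start from $\hat P_{(t_{\rm train})}=\hat P_0$. At each later time $t$, do the following.

1. Set $\Phi_{(t)}=I-\hat P_{(t-1)}\hat P_{(t-1)}'$ and $y_t=\Phi_{(t)}M_t$. Let $\hat S_{t,\rm cs}$ minimize $\|x\|_1$ subject to $\|y_t-\Phi_{(t)}x\|\le\xi$.
2. Set $\hat T_t=\{i:|(\hat S_{t,\rm cs})_i|>\omega\}$, $\hat S_t=I_{\hat T_t}(\Phi_{(t)}I_{\hat T_t})^\dagger y_t$ and $\hat L_t=M_t-\hat S_t$.
3. If $t$ is the last point of $\mathcal I_{j,k}$ with $k\le K$, perform *update* $(j,k)$. That is, let $U_{j,k}$ consist of $c_j$ leading orthonormal eigenvectors of
$$\hat\Sigma_{j,k}=\frac1\alpha\sum_{i\in\mathcal I_{j,k}}\Phi_{j,0}\hat L_i\hat L_i'\Phi_{j,0},\qquad \Phi_{j,0}=I-\hat P_{j-1}\hat P_{j-1}',$$
and set $\hat P_{(t)}=[\hat P_{j-1}\ U_{j,k}]$. When $k=K$, call this matrix $\hat P_j$. At all other times, set $\hat P_{(t)}=\hat P_{(t-1)}$.

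Ties are broken by a fixed rule. With $U_{j,0}$ empty, define

$$\Phi_{j,k}=\Phi_{j,0}-U_{j,k}U_{j,k}',\qquad D_{j,k}=\Phi_{j,k}P_{j,\rm new}.$$

Then $\Phi_{(t)}=\Phi_{j,k-1}$ throughout $\mathcal I_{j,k}$. The errors to be bounded are

$$e_t=\hat S_t-S_t=L_t-\hat L_t,\qquad \mathrm{SE}_{(t)}=d(\hat P_{(t)},P_{(t)}).$$

### B. Main Result

**Definition 4.1.** The following parameter values are those of [1]:

$$r=r_0+(J-1)c,\qquad K=\left\lceil\frac{\log(0.85c\zeta)}{\log0.6}\right\rceil,\qquad \xi_0=\sqrt c\,\gamma_{\rm new}+\sqrt\zeta(\sqrt r+\sqrt c),$$

$$\alpha_{\rm add}=\left\lceil\frac{8\cdot192^2\,\ell\,\bar\gamma^4}{(\zeta\lambda^-)^2}\right\rceil,\quad\text{where }\ \ell=\log(61KJ)+11\log n,\quad \bar\gamma=\min(1.2^K\gamma_{\rm new},\gamma_*).$$

We also put $\epsilon_j=(r_0+0.1jc)\zeta$.

**Theorem 4.2.** Run Algorithm 1 under Signal Model 3.1 and Assumption 3.2. Suppose that $d(\hat P_0,P_0)\le r_0\zeta$, where

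$$0<\zeta\le\min\left(\frac{10^{-4}}{r^2},\ \frac{1.5\times10^{-4}}{r^2f},\ \frac1{r^3\gamma_*^2}\right),$$

and that

1. $\xi=\xi_0$, $7\xi\le\omega\le S_{\min}-7\xi$, $K$ is as above, and $\alpha\ge\alpha_{\rm add}$;
2. $t_{j+1}-t_j\ge K\alpha$ for $1\le j\le J$;
3. $\kappa_s(P_{j-1})\le0.3$ and $\kappa_s(P_{j,\rm new})\le0.15$ for $1\le j\le J$;
4. $\kappa_s(D_{j,k})\le0.15$ for $1\le j\le J$ and $1\le k\le K$;
5. $g\le\sqrt2$;
6. $\gamma_*^2\le10^4\lambda^+$ and $c\le2r$.

Then, with probability at least $1-n^{-10}$, the following hold for all $j,k$ and all $t\in\mathcal I_{j,k}$. The support is recovered exactly, $\hat T_t=T_t$, and

$$\mathrm{SE}_{(t)}\le\begin{cases}\epsilon_{j-1}+0.6^{k-1},&k\le K,\\ \epsilon_j,&k=K+1,\end{cases}$$

$$\|e_t\|\le\begin{cases}0.18\sqrt c\,0.72^{k-1}\gamma_{\rm new}+1.2\,\epsilon_{j-1}\sqrt r\,\gamma_*,&k\le K,\\ 1.2\min(\epsilon_j,r\zeta)\sqrt r\,\gamma_*,&k=K+1.\end{cases}$$

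Condition 4 concerns random matrices. What we prove is that the event "condition 4 holds and some conclusion fails" has probability at most $n^{-10}$. As in [1], this condition makes the theorem a conditional guarantee.

### C. Discussion

We check that Theorem 4.2 contains the main theorem of [1].

*Conventions.* We have made explicit the conventions on which the proof in [1] relies: $b\ge0$, a bounded $a_0$, zero padding and a fixed sequence $(S_t)$. That proof also keeps $c_j$ eigenvectors per update, as we do, although its pseudocode writes $c$.

*Hypotheses.* In [1], condition 3 is imposed on the larger quantity $\kappa_{2s}$. That paper also requires $b\le0.4$, $\alpha\ge100$, bounds on the initial covariances, and denseness of $(I-P_{j,\rm new}P_{j,\rm new}')U_{j,k}$. We need none of these. In place of condition 6, it assumes

$$c\gamma_*^2\le1.7\lambda^+,\qquad c\gamma_{{\rm new},k}^2\le1.7\lambda_{\rm new}^+\quad(k\le K).$$

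These imply condition 6. The first part is immediate. For the second, comparing the variance of a new coordinate of $\nu_{t_j}$ with its magnitude gives $\lambda_{\rm new}^-\le\gamma_{{\rm new},1}^2$. Hence $c\le1.7g<3$, and so $c\le2\le2r$. (If no direction is ever added, the argument for $\mathcal I_{0,K+1}$ applies at all times and does not use condition 6.)

*Conclusions.* Let $\rho_j=r_0+(j-1)c$. For $k\le K$, the bounds in [1] are

$$\mathrm{SE}_{(t)}\le(\rho_j+0.15c)\zeta+0.6^{k-1},$$

$$\|e_t\|\le0.18\sqrt c\,0.72^{k-1}\gamma_{\rm new}+1.2(\sqrt r+0.023\sqrt c)\rho_j\zeta\gamma_*.$$

For $k=K+1$, they are $\mathrm{SE}_{(t)}\le\rho_{j+1}\zeta$ and $\|e_t\|\le1.2\rho_{j+1}\zeta\sqrt r\gamma_*$. All four follow from Theorem 4.2, because $\epsilon_{j-1}\le\rho_j\zeta$ for every $j$.

The statement in [1] also lists rounded forms. These replace the multiple of $\zeta$ in the bounds on $\mathrm{SE}_{(t)}$ by $10^{-2}\sqrt\zeta$, and replace $\rho_j\zeta\gamma_*$ and $\rho_{j+1}\zeta\gamma_*$ by $\sqrt\zeta$. We have $r\zeta\le\min(10^{-2}\sqrt\zeta,\sqrt\zeta/\gamma_*)$, and $\epsilon_j\le r\zeta$ unless $j=J=1$. So the rounded forms follow too, except for the final subspace bound when $J=1$.

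In that case we obtain $1.2\times10^{-2}\sqrt\zeta$. The proof gives the printed $10^{-2}\sqrt\zeta$ whenever $d(\hat P_0,P_0)\le0.8r_0\zeta$, in particular for exact initialization. Without such slack, the printed constant is false.

**Remark 4.3.** Take $J=r_0=c=1$, $b=0$, $S_t=0$, $\zeta=10^{-4}$ and $\alpha$ odd. Let all coefficients be independent random signs, with $\gamma_*=\gamma_{\rm new}=\lambda^-=\lambda_{\rm new}^\pm=1$ and $\lambda^+=1.5$. For orthonormal $u_1,u_2,u_3$, let

$$\hat P_0=u_1,\qquad P_0=\sqrt{1-\zeta^2}\,u_1+\zeta u_2,\qquad P_{1,\rm new}=u_3.$$

The hypotheses of [1] hold, and $\hat L_t=L_t$. An odd number of signs cannot sum to zero, so $u_2'\hat\Sigma_{1,K}u_3\ne0$. Thus $U_{1,K}=u_2\sin\vartheta+u_3\cos\vartheta$ with $\sin\vartheta\ne0$. The final error is $(\zeta^2\cos^2\vartheta+\sin^2\vartheta)^{1/2}$, which exceeds $\zeta=10^{-2}\sqrt\zeta$.

### D. Proof Outline

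If the earlier updates were accurate, then the current estimate is dense and every support in the next interval is found exactly. On that interval, $\Phi_{j,0}\hat L_t=G_ta_t$, with matrices $G_t$ fixed by the past. One use of Corollary 2.4 replaces $\hat\Sigma_{j,k}$ by its conditional mean. The eigenvector equation then shows that the next update is accurate, and a union bound finishes the proof.

## V. Main Lemmas and Proof of Theorem 4.2

The bounds on $\zeta$ and $c$ give, for $1\le j\le J$,

$$\epsilon_{j-1}\le r\zeta\le10^{-4},\qquad c\zeta\le2\times10^{-4},\qquad r^{3/2}\zeta\gamma_*\le\sqrt\zeta.\tag{2}$$

**Definition 5.1.** Let $\theta_0=1$ and $\theta_k=\frac12\theta_{k-1}+0.03c\zeta$. Let $E_j=\mathrm{basis}(D_{j,0})$. Update $(j,k)$ *succeeds* if

$$U_{j,k}'\hat P_{j-1}=0\quad\text{and}\quad d(U_{j,k},E_j)\le\theta_k.$$

For $0\le k\le K$, let $\Gamma_{j,k}$ be the event that every update performed before $\mathcal I_{j,k+1}$ succeeds and satisfies condition 4.

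**Lemma 5.2** (Exponential decay). We have $\theta_k\le0.6^k$ for $0\le k\le K$, $\theta_k\le0.501$ for $k\ge1$, and $\theta_K\le0.1c\zeta$.

**Lemma 5.3** (Projected CS). Let $1\le j\le J$ and $1\le k\le K+1$. On $\Gamma_{j,k-1}$, the following hold.

1. $\|\Phi_{j,0}P_{j-1}\|\le\epsilon_{j-1}$, $\|D_{j,k-1}\|\le\theta_{k-1}$ and $\sigma_{\min}(D_{j,0})\ge1-10^{-4}$.
2. For $t\in\mathcal I_{j,k}$, we have $\hat T_t=T_t$ and
$$e_t=A_ta_{t,*}+B_ta_{t,\rm new},\qquad \|A_t\|\le1.1\epsilon_{j-1},\qquad \|B_t\|\le0.18\theta_{k-1}.$$
The matrices $A_t$ and $B_t$ are determined by $\Phi_{j,k-1}$ and $T_t$.

Part 2 with $j=k=1$ also holds on $\mathcal I_{0,K+1}$, with $a_{t,*}=a_t$ and $a_{t,\rm new}=0$.

**Lemma 5.4** (Subspace recovery). For $1\le k\le K$, the probability that $\Gamma_{j,k-1}$ holds and update $(j,k)$ fails is at most $e^{-\ell}$.

*Proof of Theorem 4.2.* Suppose that condition 4 holds and some update fails. If $(j,k)$ is the first failure, then $\Gamma_{j,k-1}$ holds. By Lemma 5.4, this has total probability at most $JKe^{-\ell}\le n^{-10}$. It remains to derive the conclusions when all the events $\Gamma_{j,k}$ hold.

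Lemma 5.3 gives exact support recovery. It also gives $\mathrm{SE}_{(t)}\le\epsilon_{j-1}+\theta_m$ whenever $\hat P_{(t)}=[\hat P_{j-1}\ U_{j,m}]$. On $\mathcal I_{j,k}$ we have $m\in\{k-1,k\}$ if $k\le K$, and $m=K$ otherwise. The subspace bounds therefore follow from Lemma 5.2.

By (1) and Lemma 5.2, for $t\in\mathcal I_{j,k}$,

$$\|a_{t,*}\|\le\sqrt r\gamma_*,\qquad \theta_{k-1}\|a_{t,\rm new}\|\le\begin{cases}0.72^{k-1}\sqrt c\,\gamma_{\rm new},&k\le K,\\ 0.1c\zeta\sqrt c\,\gamma_*,&k=K+1.\end{cases}\tag{3}$$

With Lemma 5.3(2), this gives the bound on $e_t$ for $k\le K$. For $k=K+1$, using $c\le2r$, it gives

$$\|e_t\|\le(1.1\epsilon_{j-1}+0.03c\zeta)\sqrt r\gamma_*\le1.2\min(\epsilon_j,r\zeta)\sqrt r\gamma_*.$$

Finally, on $\mathcal I_{0,K+1}$ we have $\mathrm{SE}_{(t)}\le\epsilon_0$ and $\|e_t\|\le1.1\epsilon_0\sqrt r\gamma_*$. ∎

## VI. Proofs of the Main Lemmas

### A. Proof of Lemma 5.2

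Induction gives $\theta_k\le2^{-k}+0.06c\zeta$. By (2), this is at most $0.501$ for $k\ge1$. For $1\le k\le K$, the definition of $K$ gives $0.85c\zeta<0.6^{k-1}$, so

$$\theta_k\le(0.5+0.06/0.85)\,0.6^{k-1}\le0.6^k.$$

Also, $0.6^K\le0.85c\zeta<0.6^{16}$, so $K\ge17$. Hence $2^{-K}\le(5/6)^{17}\,0.85c\zeta\le0.04c\zeta$, and $\theta_K\le0.1c\zeta$. ∎

### B. Proof of Lemma 5.3

*Accuracy.* On $\Gamma_{j,k-1}$, all estimates so far are basis matrices. For each completed update $(i,m)$,

$$D_{i,m}=(I-U_{i,m}U_{i,m}')E_i\,(E_i'D_{i,0}).\tag{4}$$

Thus $\|D_{i,m}\|\le\theta_m$, and this bound is trivial for $m=0$. The spans of $\hat P_0,\dots,\hat P_{j-1}$ are nested, so

$$\|\Phi_{j,0}P_{j-1}\|\le d(\hat P_0,P_0)+\sum_{1\le i<j}\|D_{i,K}\|\le\epsilon_{j-1}\le10^{-4}.$$

By Lemma 2.2(2), $\|P_{j,\rm new}-D_{j,0}\|=\|\hat P_{j-1}'P_{j,\rm new}\|\le10^{-4}$. This proves part 1. It also shows that $E_j$ has $c_j$ columns and that $d(E_j,P_{j,\rm new})\le10^{-4}$.

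*Denseness.* Lemma 2.2(2) gives $\kappa_s(\hat P_{j-1})\le0.3001$ and $\kappa_s(E_j)=\kappa_s(D_{j,0})\le0.1501$. Write $U=U_{j,k-1}$. If $k\ge2$, then (4) shows that $(I-UU')E_j$ and $D_{j,k-1}$ have the same span. Condition 4 and Lemma 2.2(3) therefore give

$$\kappa_s^2([\hat P_{j-1}\ U])\le0.3001^2+0.1501^2\cdot\frac{1.501}{0.499}<0.16.\tag{5}$$

The same bound holds for $k=1$, when $U$ is empty.

*Support recovery.* Write $\Phi=\Phi_{j,k-1}$ and $T=T_t$. By (2), (3) and $c\le2r$,

$$\|\Phi L_t\|\le\epsilon_{j-1}\sqrt r\gamma_*+\theta_{k-1}\|a_{t,\rm new}\|\le\sqrt\zeta+\sqrt c\,\max(\gamma_{\rm new},\sqrt\zeta)\le\xi.$$

Lemma 2.1 now gives $\|\hat S_{t,\rm cs}-S_t\|<7\xi$. Since $7\xi\le\omega\le S_{\min}-7\xi$, thresholding returns exactly $T$.

*Least squares.* Let $W=I_T(I_T'\Phi I_T)^{-1}I_T'$. By (5), the inverse exists and $\|W\|\le1/0.84$. Since $W\Phi W=W$, we also have $\|W\Phi\|=\|W\|^{1/2}\le1.1$. Now $\hat S_t=W\Phi M_t=S_t+W\Phi L_t$, so we take

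$$A_t=W\Phi P_{j-1},\qquad B_t=WD_{j,k-1}.$$

Because $\Phi=\Phi\Phi_{j,0}$, we get $\|A_t\|\le1.1\epsilon_{j-1}$. Also,

$$\|B_t\|\le\frac{\|I_T'D_{j,k-1}\|}{0.84}\le\frac{0.1501}{0.84}\theta_{k-1}\le0.18\theta_{k-1}.$$

On $\mathcal I_{0,K+1}$ the projector is $\Phi_{1,0}$, so the same argument applies. ∎

### C. Proof of Lemma 5.4

We may assume $c_j\ge1$, since otherwise the update is empty. Let $\tau=t_j+(k-1)\alpha-1$. Condition on a value of $(a_0,\nu_1,\dots,\nu_\tau)$ for which $\Gamma_{j,k-1}$ holds. All probabilities and expectations below are conditional on this value. Sums over $t$ run from $\tau+1$ to $\tau+\alpha$. Write $E=E_j$, $U=U_{j,k}$ and $\hat\Sigma=\hat\Sigma_{j,k}$.

By Lemma 5.3, $\hat\Sigma=\frac1\alpha\sum_tx_tx_t'$, where $x_t=G_ta_t$ and

$$G_t=[G_{t,*}\ \ G_{t,\rm new}]=\big[\Phi_{j,0}(P_{j-1}-A_t)\quad D_{j,0}-\Phi_{j,0}B_t\big].$$

The conditioning fixes $E$ and every $G_t$. The same lemma gives

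$$\begin{gathered}\|G_{t,*}\|\le2.1r\zeta,\qquad \|G_{t,\rm new}\|\le1.18,\\ \|(I-EE')G_{t,\rm new}\|\le0.18\theta_{k-1},\qquad \sigma_{\min}(E'G_{t,\rm new})\ge0.819.\end{gathered}\tag{6}$$

A new coordinate of $\nu_t$ has variance at least $(1-b^2)\lambda^-$ and magnitude at most $(1-b)\bar\gamma$. Hence

$$\lambda^-\le(1-b)\bar\gamma^2.\tag{7}$$

*1) Concentration.* Consider the box

$$\mathcal Q=\{v:\|v_*\|_\infty\le\gamma_*,\ \|v_{\rm new}\|_\infty\le\bar\gamma\}.$$

Condition 6 and (7) give $r^3\zeta^2\gamma_*^2\le10^4(r\zeta)(r^2\zeta f)\lambda^-\le1.5\times10^{-4}\bar\gamma^2$. So, by (6), every $v\in\mathcal Q$ satisfies

$$\|G_tv\|\le0.026\bar\gamma+1.18\sqrt c\,\bar\gamma\le R:=\sqrt{1.5c}\,\bar\gamma.$$

With $a_\tau$ padded by zeros if $k=1$, we have

$$a_t=b^{t-\tau}a_\tau+\sum_{i=\tau+1}^tb^{t-i}\nu_i.\tag{8}$$

Here $a_\tau\in\mathcal Q$ and $\nu_i\in(1-b)\mathcal Q$. For any such values, $a_t\in\mathcal Q$ and so $\|x_t\|\le R$.

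Replace one $\nu_i$ by another point of $(1-b)\mathcal Q$. This moves $x_t$ only when $t\ge i$, and then by at most $2R(1-b)b^{t-i}$. These displacements sum to at most $2R$. Since $\|xx'-yy'\|_F\le2R\|x-y\|$ for $\|x\|,\|y\|\le R$, the matrix $\hat\Sigma$ moves by at most $4R^2/\alpha$ in Frobenius norm. By Corollary 2.4 and $\alpha\ge\alpha_{\rm add}$, with probability at least $1-e^{-\ell}$,

$$\|\hat\Sigma-\mathbb E\hat\Sigma\|\le4R^2\sqrt{\frac{2\ell}{\alpha}}\le6c\bar\gamma^2\cdot\frac{\zeta\lambda^-}{384\bar\gamma^2}=\frac{c\zeta\lambda^-}{64}.\tag{9}$$

We show that (9) forces the update to succeed.

*2) The mean.* By (8),

$$\mathbb E\,a_ta_t'=b^{2(t-\tau)}a_\tau a_\tau'+C_t,\qquad C_t=\sum_{i=\tau+1}^tb^{2(t-i)}\Lambda_i.$$

Let $\lambda=\max(\lambda^-,\lambda_{\rm new}^-)$. The matrix $C_t$ is diagonal. By Assumption 3.2 and condition 5,

$$C_{t,*}\preceq\lambda^+I,\qquad (1-b^{2(t-\tau)})\lambda I\preceq C_{t,\rm new}\preceq\sqrt2\,\lambda I.$$

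By (7) and $\alpha\ge\bar\gamma^4/(\zeta\lambda^-)^2$, the average weight of $a_\tau a_\tau'$ satisfies

$$\beta:=\frac1\alpha\sum_tb^{2(t-\tau)}\le\frac1{\alpha(1-b)}\le\frac{\zeta^2\lambda^-}{\bar\gamma^2}\le\zeta^2.$$

Put $\Sigma=\frac1\alpha\sum_tG_{t,\rm new}C_{t,\rm new}G_{t,\rm new}'$. The rest of $\mathbb E\hat\Sigma$ comes from $C_{t,*}$ and from $a_\tau$. Therefore

$$\|\mathbb E\hat\Sigma-\Sigma\|\le(2.1r\zeta)^2\lambda^++\beta R^2\le(6.7\times10^{-4}+1.5c\zeta)\,\zeta\lambda^-\le10^{-3}\zeta\lambda^-.$$

Together with (9), this gives $\|\hat\Sigma-\Sigma\|\le0.02c\zeta\lambda$.

*3) The eigenvectors.* Apply (6) to each term of $\Sigma$ and add the error just bounded. This gives

$$\lambda_{\min}(E'\hat\Sigma E)\ge\big(0.819^2(1-\beta)-0.02c\zeta\big)\lambda\ge\tfrac23\lambda,$$

$$\|(I-EE')\hat\Sigma\|\le\big(0.18\cdot1.18\sqrt2\,\theta_{k-1}+0.02c\zeta\big)\lambda\le\big(\tfrac13\theta_{k-1}+0.02c\zeta\big)\lambda=\tfrac23\lambda\theta_k.$$

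Write $\hat\Sigma U=U\hat\Lambda$, where the diagonal matrix $\hat\Lambda$ holds the $c_j$ largest eigenvalues. By the first inequality and the Courant–Fischer theorem, $\hat\Lambda\succeq\frac23\lambda I$. Hence

$$U=\hat\Sigma U\hat\Lambda^{-1}.$$

The columns of $U$ thus lie in the range of $\Phi_{j,0}$, so $U'\hat P_{j-1}=0$. By Lemma 2.2(1) and the second inequality,

$$d(U,E)=\|(I-EE')U\|\le\|(I-EE')\hat\Sigma\|\,\|\hat\Lambda^{-1}\|\le\theta_k.$$

So the update succeeds. Averaging over the conditioning proves the lemma. ∎

## Appendix

### A. Proof of Lemma 2.1

Let $h=\hat x-x$ and $T=\mathrm{supp}(x)$. Since $x$ is feasible and $\hat x$ is a minimizer, $\|\Phi h\|\le2\xi$ and $\|h_{T^c}\|_1\le\|h_T\|_1\le\sqrt s\|h_T\|$. If $s=0$, this gives $h=0$.

Otherwise, split $T^c$ into blocks $T^1,T^2,\dots$ of size $s$, the last possibly smaller, in decreasing order of $|h_i|$. Then $\|h_{T^{m+1}}\|\le\|h_{T^m}\|_1/\sqrt s$, so $\sum_{m\ge2}\|h_{T^m}\|\le\|h_T\|$. Applying $\kappa_s(V)\le0.4$ to $T$ and to each block gives

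$$\|V'h\|\le0.4\,(2\|h_T\|+\|h_{T^1}\|)\le0.4\sqrt5\,\|h\|.$$

Hence $\|h\|^2=\|\Phi h\|^2+\|V'h\|^2\le4\xi^2+0.8\|h\|^2$, which is the claim. ∎

### B. Proof of Lemma 2.2

1. We have $V'(I-UU')V=I-(U'V)'(U'V)$. The square matrices $U'V$ and $V'U$ have the same singular values.
2. In $U=V(V'U)+(I-VV')U$, the last term has norm $\theta$. Multiply on the left by $I_T'$ or by $Q'$.
3. Multiply $U(U'V)=V-(I-UU')V$ on the left by $I_T'$. By part 1, $\|I_T'U\|\sqrt{1-\theta^2}\le\kappa(1+\theta)$. ∎

### C. Proof of Corollary 2.4

Reveal the variables one at a time. The increments of the Doob martingale of $F$ have Frobenius norm at most $\delta$ and are orthogonal in $L^2$. Thus $h=\|F-\mathbb EF\|_F$ satisfies $\mathbb Eh\le\delta\sqrt\alpha$. By the triangle inequality, changing one variable changes $h$ by at most $\delta$. Apply Theorem 2.3 with $u=\delta\sqrt{\alpha\ell/2}$, and note that $1+\sqrt{\ell/2}\le\sqrt{2\ell}$ for $\ell\ge2$. ∎
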